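# Global Attitude Determination and Stabilization on Inclined Circular Orbits with Only a Magnetometer and Magnetorquers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a magnetically actuated spacecraft needs no attitude sensor other than its magnetometer. The spacecraft is a rigid body on a known circular, non-equatorial orbit. The geomagnetic field is a known finite spherical-harmonic expansion satisfying a nondegeneracy condition, which holds for the axial and tilted dipoles.

We prove that the magnetometer record determines a torque-free motion uniquely, at any attitude and rate. This holds among bodies with three distinct principal moments even when the inertia is unknown, and for every known inertia when the field leaves the orbital plane. In these cases 27 samples at almost any instants suffice. For the axial dipole and known inertia, uniqueness fails exactly for a polar orbit and principal moments in the ratio 3:3:1.

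For almost every periodically repeated pattern of 27 or more sampling intervals, we then obtain a feedback from magnetometer samples to piecewise-constant dipole moments that globally stabilizes an inertial attitude. The dipole bound is arbitrary, and the inertia is only known to lie in a compact set. With uniform sampling no such feedback exists. A finite-memory version tolerates small noise and disturbance torques on any prescribed bounded set of initial states. The laws require solving nonconvex optimization problems, and the constants are not computed.

## I. Introduction

Magnetorquers and magnetometers are among the cheapest and most reliable devices for attitude control in low Earth orbit. They have the same blind direction: a magnetorquer produces no torque about the local field line, and a magnetometer does not sense rotation about it. A spacecraft carrying nothing else must rely on the turning of the field along the orbit both to control and to observe its third axis.

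The control side of this problem has been studied extensively; see the surveys [1], [2]. Controllability was established in [3], and continuous-time stabilizing laws are given in [4]–[6]. Celani [7] took into account that the coils corrupt the magnetometer, so that the field is only sampled and the dipole moment is held between samples. He proved local exponential stability for small enough gain and sampling period. The laws in [4]–[7], including those called output feedbacks, all require a measurement of the full attitude.

On the sensing side, attitude and rate have long been estimated from magnetometer data alone, by Kalman filters [8], deterministic algorithms [9] and global numerical search [10]. Observability of attitude and rate has been analyzed through Lie derivatives in [11]. Least-squares fitting of a torque-free motion to vector observations is studied in [12], [13]. To our knowledge, two basic questions have remained open:

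- Can two different motions produce the same magnetometer record?
- Can the loop be closed on the magnetometer alone, with guaranteed convergence from every initial state?

Persistent variation of the field does not settle either question. Take any torque-free motion and imagine a field that always points along its Euler axis. The magnetometer then reads exactly as if the spacecraft were at rest in the target attitude. A positive answer must therefore use the structure of the geomagnetic field.

In this work we answer both questions for inclined circular orbits. The structure we use is that the sources of the field lie inside the orbit. This forces two extreme Fourier coefficients of the field along the orbit to have moduli in the ratio $2l+1$ to $1$, where $l$ is a harmonic degree. We combine this asymmetry with the behavior of Euler's equations in complex time to prove global observability (Theorems 1 and 2). We then obtain global stabilization (Theorem 3) and robust semiglobal stabilization (Theorem 4) from magnetometer samples. Proposition 1 shows that the sampling cannot be uniform. Proposition 2 finds the only ambiguous case for the model of [7].

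Several tools are borrowed. The dimension count for generic sampling instants follows [14], [15], and the energy argument for steering is that of Jurdjevic and Quinn [16]. The principle that analyticity turns controllability and detectability into output regulation goes back to Sontag [17].

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $a^\times v=a\times v$. For $a\ne0$ we put $\hat a=a/\|a\|$. The imaginary unit is $\mathrm i$. The products $v^Tw$ and $v\times w$ are extended bilinearly to complex vectors.

A *trigonometric polynomial* is a finite sum $\sum_\lambda f_\lambda e^{\mathrm i\lambda t}$ with arbitrary real frequencies. Its *top* and *bottom* coefficients are those of the largest and smallest frequencies present. If a bilinear product of two trigonometric polynomials vanishes identically, so does the product of their top coefficients.

A unit quaternion $q$ with vector part $q_v$ represents the rotation $v\mapsto qvq^{-1}$. This rotation fixes $v$ if and only if $q_v\times v=0$.

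## II. Modeling and Control Algorithms

Let $e_1,e_2,e_3$ be an inertial frame with $e_3$ normal to the orbit. The position of the spacecraft is $r_0\hat r$, where
$$\hat r=e_1\cos u+e_2\sin u=\zeta e^{\mathrm iu}+\bar\zeta e^{-\mathrm iu},\qquad \zeta=\tfrac12(e_1-\mathrm ie_2),\qquad u=nt+\phi_0,$$
and $n>0$ is the orbital rate. Note that $\zeta^T\zeta=0$.

Let $R\in SO(3)$ map body coordinates to inertial coordinates. Let $\omega$ be the body rate, $J=J^T>0$ the inertia matrix, $m$ the dipole moment and $B(t)$ the field in inertial coordinates. Then
$$\dot R=R\omega^\times,\qquad J\dot\omega=-\omega\times J\omega+m\times b,\qquad b=R^TB(t).\tag{1}$$
The magnetometer measures $b$. The body axes are chosen so that the target is $R=I$, $\omega=0$, and we write $x=(R-I,\omega)\in\mathbb R^{12}$.

A *free motion* is a solution with $m=0$. It is analytic in $t$, and its angular momentum $h=RJ\omega$ is constant. We call $J$ *triaxial* if its eigenvalues are distinct.

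The field is $B=-\nabla V$, evaluated on the orbit, where $V\neq0$ is a real potential of internal origin that rotates with the Earth at rate $\omega_e>0$:
$$V(r,t)=\sum_{l=1}^{L}\sum_{|k|\le l}e^{\mathrm ik(\omega_et+\alpha_0)}\frac{H_{lk}(r)}{\|r\|^{2l+1}}.\tag{2}$$
Here $H_{lk}$ is a solid harmonic, homogeneous of degree $l$. In equatorial coordinates $(X,Y,Z)$ it has the form
$$H_{lk}=g_{lk}(X\mp\mathrm iY)^{|k|}p_{lk}(Z,r^Tr),\qquad p_{lk}(Z,0)=Z^{l-|k|},\tag{3}$$
with a constant $g_{lk}\in\mathbb C$ and a polynomial $p_{lk}$. A shift of the time origin only changes the known phase $\phi=(\phi_0,\alpha_0)$, which lies on a torus. All constants below are uniform in $\phi$.

**Assumption 1.** The orbit is not equatorial, and the maximum $\Lambda$ of $ln+k\omega_e$ over the pairs with $g_{lk}\ne0$ is attained by exactly one pair.

The second condition holds for the axial dipole of [7], which has only the pair $(1,0)$. It holds whenever $g_{LL}\neq0$, which covers the tilted dipole and any reference field whose last sectoral term is present. It also holds for every field (2) if $n/\omega_e$ is irrational. The first condition cannot be dropped: the axial dipole is constant on an equatorial orbit, and then no dipole moment can change $B^Th$.

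A *pattern* is a list of sampling intervals $(T_1,\dots,T_N)\in(0,\infty)^N$. Put $s_0=0$, $s_i=T_1+\dots+T_i$ and $P=s_N$. The sampling instants are $jP+s_i$, $j=0,1,\dots$, and the intervals $[jP,(j+1)P]$ are called *frames*. As in [7], $b$ is read only at the sampling instants and $m$ is constant between them. We also impose $\|m\|\le\bar m$ for a given $\bar m>0$. The controller knows only that $J$ belongs to a compact set $\mathcal J$ of positive definite matrices.

Our control algorithms work in *rounds*. Round $j$ begins at a time $t_j$, with $t_1=0$, and has three steps.

1. **Coast.** Set $m=0$ for one frame and record $b(t_j+s_i)$, $i=1,\dots,N$.
2. **Estimate.** For a candidate $p=(x_0,J)$ of initial state and inertia, simulate (1) with the dipole moments applied so far. Let $\Delta_j(p)$ be the norm of the difference between the simulated and the recorded samples of coasts $1,\dots,j$. Choose an estimate $p_j$ by one of the rules below.
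3. **Steer.** Apply a dipole sequence that takes the trajectory simulated from $p_j$ to $x=0$ in the least positive number of frames. Among such sequences, use one with the smallest peak norm.

The **global law** chooses, among the candidates with $J\in\mathcal J$ and $\Delta_j(p)=0$, one with the smallest $\|x_0\|$.

The **finite-memory law** has parameters $\rho>0$ and $K\in\mathbb N$. It chooses a minimizer of $\Delta_j$ over
$$\mathcal P_\rho=\{(x_0,J):\|x_0\|\le\rho,\ J\in\mathcal J\}.$$
After every $K$ rounds it discards its data and restarts, taking the current time as the initial time.

Ties are broken arbitrarily. Lemma 5 will show that step 3 is always possible for the patterns selected in Section IV.

## III. Attitude Determination

In this section we study when two free motions $R_1,R_2$ have the same record $b$. This happens exactly when $S=R_1R_2^T$ satisfies $S(t)B(t)=B(t)$. Assumption 1 is in force from now on.

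Consider first the field seen from a frame that turns about the orbit normal at rate $\sigma$:
$$B^\sigma(t)=e^{-\sigma te_3^\times}B(t),\qquad \xi^\sigma=(e_1+\mathrm ie_2)^TB^\sigma.$$

**Lemma 1.**

1. The top and bottom coefficients of $\xi^\sigma$ have different moduli.
2. The top coefficient of $B^\sigma$ is a multiple of $\zeta$ if $\sigma<n$, and of $\bar\zeta$ if $\sigma>n$.
3. The real and imaginary parts of the top coefficient of $B^n$ span the orbital plane.

*Proof.* The radial, along-track and normal components of $B$ are
$$(B_r,B_u,B_3)=\sum_{l,k}r_0^{-l-2}e^{\mathrm ik(\omega_et+\alpha_0)}\Big((l+1)H_{lk}(\hat r),\ -\partial_u[H_{lk}(\hat r)],\ -e_3^T\nabla H_{lk}(\hat r)\Big).\tag{4}$$
As a function of $u$, $H_{lk}(\hat r)$ has degree at most $l$, and its coefficient of $e^{\mathrm ilu}$ is $H_{lk}(\zeta)$. The last entry has degree at most $l-1$. Hence the frequencies in (4) lie in $[-\Lambda,\Lambda]$, and the coefficient at $\Lambda$ is
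$$v\,(l+1,\,-\mathrm il,\,0),\qquad |v|=r_0^{-l-2}|H_{lk}(\zeta)|,$$
where $(l,k)$ is now the maximizing pair.

Since the orbit is not equatorial, $\zeta_Z\ne0$. Thus $(\zeta_X+\mathrm i\zeta_Y)(\zeta_X-\mathrm i\zeta_Y)=-\zeta_Z^2\neq0$, and (3) gives $v\ne0$. The vector $B^n$ differs from (4) by a constant rotation about $e_3$, which proves part 3.

The coefficients of $B_r+\mathrm iB_u$ at $\Lambda$ and $-\Lambda$ are $(2l+1)v$ and $\bar v$. Since
$$\xi^\sigma=e^{\mathrm i\phi_0}e^{\mathrm i(n-\sigma)t}(B_r+\mathrm iB_u),$$
part 1 follows. Finally, $B^\sigma=\zeta\xi^\sigma+\bar\zeta\,\overline{\xi^\sigma}+B_3e_3$. The first two terms have top frequencies $\Lambda+(n-\sigma)$ and $\Lambda-(n-\sigma)$, and the frequencies of the third are below $\Lambda$. This proves part 2. ∎

If $g_{LL}\ne0$, the coefficient of $B_3$ at $\Lambda-n$ is a nonzero multiple of
$$(\zeta_X\mp\mathrm i\zeta_Y)^{L-1}(e_{3X}\mp\mathrm ie_{3Y})\neq0.$$
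So in that case $B_3\not\equiv0$: the field leaves the orbital plane.

Next we examine which products of uniform rotations can fix the field.

**Lemma 2.** Let $a,c,d\in\mathbb R^3$ and $S_0\in SO(3)$.

1. If $\sigma\ne n$ and $S(t)=e^{ta^\times}S_0e^{tc^\times}$ fixes $B^\sigma(t)$ for all $t$, then $S\equiv I$. In particular this applies to $B=B^0$.
2. The values of $e^{-ta^\times}B(t)$ do not lie on one line through the origin.
3. If $S(t)=e^{ta^\times}S_0e^{tc^\times}e^{-td^\times}$ fixes $B(t)$ for all $t$ and $S\not\equiv I$, then $a=d=ne_3$ and $B_3\equiv0$.

*Proof.* *Part 1.* The quaternion $q(t)=e^{ta/2}q(0)e^{tc/2}$ of $S$ solves $\dot q=(aq+qc)/2$. This is a linear system on $\mathbb R^4$ with a constant skew-symmetric matrix. Hence $q=\sum_\lambda w_\lambda e^{\mathrm i\lambda t}$, where $w_{-\lambda}=\bar w_\lambda$ and
$$w_\lambda^Tw_\mu=0\quad\text{unless }\lambda+\mu=0.\tag{5}$$
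Let $\alpha\ge0$ be the top frequency. Since $q_v\times B^\sigma\equiv0$, Lemma 1 shows that the vector part of $w_\alpha$ is a multiple of $\zeta$ or of $\bar\zeta$. If $\alpha=0$, this vector part is real, hence zero, and $S\equiv I$.

Suppose $\alpha>0$. Then $w_\alpha^Tw_\alpha=0$ forces the scalar part of $w_\alpha$ to vanish. So $w_\alpha$ and $w_{-\alpha}$ span the same complex plane as $e_1$ and $e_2$. By (5), no other $w_\lambda$ has a component in this plane. Therefore
$$(e_1+\mathrm ie_2)^Tq_v=ze^{\pm\mathrm i\alpha t},\qquad z\ne0.$$
The third component of $q_v\times B^\sigma=0$ now says that $\bar ze^{\mp\mathrm i\alpha t}\xi^\sigma(t)$ is real. The top and bottom coefficients of a real trigonometric polynomial are conjugate. This contradicts part 1 of Lemma 1.

*Part 2.* Otherwise, let $S_0\neq I$ be a rotation about that line. Then $e^{ta^\times}S_0e^{-ta^\times}$ fixes $B$, contrary to part 1.

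*Part 3.* We have $a\times S_0c\ne0$ and $c\times d\ne0$, since otherwise $S$ has the form in part 1. For $v\ne0$ define the complex quaternion $\Pi_v=(1-\mathrm i\hat v)/2$. Then
$$e^{tv/2}=\Pi_ve^{\mathrm i\|v\|t/2}+\Pi_{-v}e^{-\mathrm i\|v\|t/2},\qquad \hat v\,\Pi_v=\Pi_v\hat v=\mathrm i\Pi_v.$$
The coefficient of the quaternion $q$ of $S$ at frequency $(\|a\|+\|c\|+\|d\|)/2$ is
$$W=\Pi_a\,q(0)\,\Pi_c\,\Pi_{-d}.$$

We claim that $W\neq0$. The scalar part of $\Pi_v\Pi_w$ is $(1+\hat v^T\hat w)/4$. Hence $\Pi_aq(0)\Pi_c=\Pi_a\Pi_{S_0c}\,q(0)$ and $\Pi_c\Pi_{-d}$ are both nonzero. The complex quaternions form the algebra of complex $2\times2$ matrices, in which the idempotent $\Pi_c$ has rank one. The claim follows.

So $W$ is the top coefficient of $q$. From $q^Tq=1$ we get $W^TW=0$, and from $q_v\times B=0$ its vector part is a multiple of $\zeta$. Thus $W$ is a nonzero multiple of the pure quaternion $\zeta$. The scalar parts of $\hat aW=\mathrm iW$ and $W\hat d=-\mathrm iW$ give $a^T\zeta=d^T\zeta=0$. Hence $a$ and $d$ are parallel to $e_3$.

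For each $\sigma$, the rotation $S^\sigma=e^{-\sigma te_3^\times}Se^{\sigma te_3^\times}$ fixes $B^\sigma$. If $\sigma e_3$ equals $a$ or $d$, then $S^\sigma$ has the form in part 1, so $\sigma=n$. Therefore $a=d=ne_3$ and $S^n=S_0e^{tc^\times}$.

The quaternion of $S^n$ has the form $w\cos\alpha t+w'\sin\alpha t$. Its vector part stays in a fixed plane through the origin and vanishes at most at isolated times. So $B^n$ stays in that plane. By part 3 of Lemma 1, it is the orbital plane. ∎

We now divide the free motions into two classes. A free motion is *regular* if $\omega$ is constant or $J$ is not triaxial. It then has the form
$$R(t)=e^{ta^\times}R(0)e^{tc^\times}.\tag{6}$$
If $\omega$ is constant, one can take $a=R(0)\omega$ and $c=0$. If $J$ has symmetry axis $e$, axial moment $J_a$ and transverse moment $J_t$, one can take
$$a=h/J_t,\qquad c=\nu e,\qquad \nu=(J_t/J_a-1)\,a^TR(0)e.\tag{7}$$

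All other free motions are called *tumbling*. For these, the principal components of $\omega$ are nonzero multiples of the Jacobi functions cn, sn and dn of a real affine function of $t$, with modulus in $(0,1]$; see [18, Ch. VI]. Modulus 1 gives the separatrix. We need only the following consequence. The function $\omega$ is meromorphic on $\mathbb C$ and has at least one pole. For some $\tau>0$ it has period $4\mathrm i\tau$, and its poles are simple, with imaginary parts that are odd multiples of $\tau$.

The next lemma is a form of Jacobi's classical solution for the attitude.

**Lemma 3.** A tumbling motion $R$ is meromorphic on $\mathbb C$ and has the same poles as $\omega$. There is $a\in\mathbb R^3$ such that $Q(t)=e^{-ta^\times}R(t)$ has period $8\mathrm i\tau$.

*Proof.* The solution of the linear equation $\dot R=R\omega^\times$ continues along every path that avoids the poles of $\omega$. The identities $R^TR=I$, $\det R=1$ and $RJ\omega=h$ persist. A loop around a pole therefore replaces $R$ by $MR$, where $M\in SO(3,\mathbb C)$ fixes the real vector $h\ne0$. Every such $M$ equals $e^{z\hat h^\times}$ for some $z\in\mathbb C$, and is diagonalizable.

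If $w$ is the residue of $\omega$, Euler's equation gives $w\times Jw=Jw$. So $w^\times$ has eigenvalues $0,\pm1$. At a simple pole of a linear system, solutions grow at most like a power, and the monodromy has eigenvalues $e^{2\pi\mathrm i\lambda}$, where $\lambda$ runs over the eigenvalues of the residue [19, Ch. 4]. Hence $M=I$ and $R$ is meromorphic. Since $J\omega=R^Th$, each pole of $\omega$ is a pole of $R$.

By periodicity of $\omega$, we also have $R(t+4\mathrm i\tau)=MR(t)$ for a constant $M\in SO(3,\mathbb C)$ fixing $h$. Write $M=e^{z\hat h^\times}$. Since $R$ is real on the real axis, $\bar M=M^{-1}$. Thus
$$M^2=M\bar M^{-1}=e^{2\mathrm i(\operatorname{Im}z)\hat h^\times},$$
and $a=(\operatorname{Im}z)\hat h/(4\tau)$ has the required property. ∎

An imaginary period lets us separate the motion from the field. Suppose that finitely many meromorphic functions $F_\lambda$, $\lambda\in\mathbb R$, have a common period $\mathrm i\beta$ with $\beta>0$. Then
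$$\sum_\lambda F_\lambda(t)e^{\mathrm i\lambda t}\equiv0\quad\Longrightarrow\quad\sum_\lambda F_\lambda(t)e^{\mathrm i\lambda s}=0\ \text{ for all }s,t.\tag{8}$$
Indeed, replacing $t$ by $t+\mathrm ij\beta$, $j=0,1,\dots$, gives a Vandermonde system with the distinct nodes $e^{-\lambda\beta}$. So every $F_\lambda$ vanishes.

**Theorem 1** *(Global observability).* Let Assumption 1 hold. Let $R_1,R_2$ be free motions of bodies with inertia matrices $J_1,J_2$, and suppose that $R_1^TB=R_2^TB$ on an open time interval. Then $R_1\equiv R_2$ in each of the following cases:

- (a) $R_2$ is constant;
- (b) $J_1$ and $J_2$ are both triaxial;
- (c) $J_1=J_2$ and $B_3\not\equiv0$.

*Proof.* By analyticity the two records agree for all $t$. Call the common record $b$.

*Step 1: one motion is tumbling.* Say it is $R_1$. With the notation of Lemma 3,
$$b=Q_1^T\tilde B_1,\qquad \tilde B_1=e^{-ta_1^\times}B,$$
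and $\tilde B_1$ is a real trigonometric polynomial.

Some column of $Q_1$ has a pole $t_*$. Let $w\ne0$ be its leading Laurent coefficient there. Since $Q_1^TQ_1=I$, we have $w^Tw=0$, so $\operatorname{Re}w$ and $\operatorname{Im}w$ are linearly independent. By part 2 of Lemma 2, $w^T\tilde B_1\not\equiv0$.

A nonzero trigonometric polynomial has no zeros with large imaginary part, because one term dominates there. Hence $b$ has a pole at $t_*+8\mathrm ij\tau_1$ for every large integer $j$.

It follows that $R_2$ is not entire, so it is tumbling too, and these points are poles of $R_2$. Their imaginary parts are odd multiples of $\tau_2$, so $\tau_1/\tau_2$ is rational. Therefore $Q_1$ and $Q_2$ have a common imaginary period. With $\tilde B_2=e^{-ta_2^\times}B$, (8) gives
$$Q_1(t)Q_2(t)^T\tilde B_2(s)=\tilde B_1(s)\qquad\text{for all real }s,t.$$
By part 2 of Lemma 2, $\tilde B_2$ takes two independent values. So $Q_1Q_2^T$ is a constant rotation $S_0$, and $R_1R_2^T=e^{ta_1^\times}S_0e^{-ta_2^\times}$. Part 1 of Lemma 2 gives $R_1\equiv R_2$.

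*Step 2: both motions are regular.* Use (6). In case (a), $S=R_1R_2^T$ has the form in part 1 of Lemma 2. The same is true in case (b), where both rates are constant. Hence $S\equiv I$.

In case (c) we may now assume that the common inertia matrix has a symmetry axis $e$. By (7),
$$S=e^{ta_1^\times}R_1(0)\,e^{(\nu_1-\nu_2)te^\times}R_2(0)^Te^{-ta_2^\times}.\tag{9}$$
This has the form in part 3 of Lemma 2. Since $B_3\not\equiv0$, we get $S\equiv I$. ∎

## IV. Selection of the Sampling Instants

In this section we pass from the continuous record to finitely many samples. We begin with two obstructions caused by aliasing.

**Proposition 1.** Fix $J$. Consider any deterministic causal law from magnetometer samples to piecewise-constant dipole moments under which $x(0)=0$ gives $x\equiv0$.

1. With uniform sampling, there are arbitrarily fast spins on which the law never acts. In particular, it is not globally stabilizing.
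2. With any pattern and any $\epsilon>0$, the same is true under suitable measurement errors of norm at most $\epsilon$.

*Proof.* Along $x\equiv0$ we have $m\times B=0$ on each sampling interval. By analyticity and part 2 of Lemma 2, $m=0$. So the law responds to the samples of $B$ with $m\equiv0$.

Let $e$ be a principal axis, and consider the free motion $R=e^{\Omega te^\times}$. If the sampling period is $T$ and $\Omega T\in2\pi\mathbb Z$, its samples are those of $B$. This proves part 1.

For part 2, take $\Omega=2\pi j/P$. Simultaneous Diophantine approximation gives arbitrarily large integers $j$ for which all $js_i/P$ are as close to integers as desired. Every sample is then within $\epsilon$ of the corresponding sample of $B$. ∎

The first obstruction disappears for generic patterns, by the following dimension count.

**Lemma 4.** Let $\mathcal M$ be a manifold of dimension less than $N$. Let $F(p,t)$ be a smooth vector function on $\mathcal M\times\mathbb R$ that is analytic in $t$. For almost every $s\in\mathbb R^N$, every $p$ with $F(p,s_1)=\dots=F(p,s_N)=0$ satisfies $F(p,\cdot)\equiv0$.

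*Proof.* Suppose $F(p,\cdot)\not\equiv0$ vanishes at all the $s_i$. For each $i$, some $t$-derivative $G_i$ of some component of $F$, possibly of order zero, satisfies
$$G_i(p,s_i)=0,\qquad\partial_tG_i(p,s_i)\neq0.$$
There are countably many choices of $(G_1,\dots,G_N)$. For each choice, these conditions define a submanifold of $\mathcal M\times\mathbb R^N$ of dimension $\dim\mathcal M<N$. Its projection to $\mathbb R^N$ has measure zero. ∎

**Theorem 2** *(Sampled observability).* Let Assumption 1 hold and let $N\ge27$. Almost every pattern in $(0,\infty)^N$ has the following properties, simultaneously for all phases and all inertia matrices.

- **(S1)** Two free motions in one of the cases (a)–(c) of Theorem 1 coincide if their records agree at $s_1,\dots,s_N$.
- **(S2)** For each nonconstant free motion, $\int_{s_{i-1}}^{s_i}b\times\omega\,dt\ne0$ for some $i$.
- **(S3)** For each nonzero $(\theta,w)\in\mathbb R^6$, the function $(\theta+tw)\times B(t)$ is nonzero at one of $s_1,\dots,s_N$, and has nonzero integral over some $[s_{i-1},s_i]$.

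*Proof.* For (S1), apply Lemma 4 and Theorem 1 to $F=(R_1-R_2)^TB$. The parameters are two initial states, two inertia matrices and the phase, so the dimension is $12+12+2=26$.

For (S2), apply Lemma 4 to $\int_0^tb\times\omega$, in dimension 14. We must exclude $B\times R\omega\equiv0$. Write $R=e^{ta^\times}Q$ by (6) or Lemma 3, and put $\tilde B=e^{-ta^\times}B$. The identity becomes $\tilde B\times Q\omega\equiv0$.

For a regular motion, $Q\omega=a+R(0)c$ is constant. For a tumbling motion, (8) applies. In both cases $\tilde B(s)$ is parallel to $Q(0)\omega(0)\neq0$ for all $s$, contrary to part 2 of Lemma 2.

For (S3), suppose $(\theta+tw)\times B\equiv0$. The functions $e^{\mathrm i\lambda t}$ and $te^{\mathrm i\lambda t}$ are linearly independent, so $\theta\times B\equiv w\times B\equiv0$. Hence $\theta=w=0$. Now apply Lemma 4, in dimension 8, to this function and to its integral from $0$ to $t$. ∎

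We call such patterns *admissible*. Their intervals may be arbitrarily long, and may be arbitrarily close to any prescribed period $T$.

## V. Output-feedback Design

In this section we fix an admissible pattern, $\bar m$ and $\mathcal J$, and analyze the two laws of Section II. We first show that the steering step is feasible.

**Lemma 5.** There are $\kappa>0$ and a continuous nondecreasing function $D$ with the following property. For every phase, every $J\in\mathcal J$ and every state $x$ at the start of a frame, the sequence in step 3 exists and satisfies
$$\text{number of frames}\le D(\|x\|),\qquad\|m\|\le\min\{\bar m,\kappa\|x\|\}.\tag{10}$$

*Proof.* Linearize (1) about rest at an attitude $R_0$, with $R\approx(I+\theta^\times)R_0$. This gives
$$\dot\theta=Gh,\qquad\dot h=(R_0m)\times B,\qquad G=R_0J^{-1}R_0^T.$$
Suppose $\lambda_1^T\theta(P)+\lambda_2^Th(P)$ is independent of the dipole moments. Then $((P-t)G\lambda_1+\lambda_2)\times B$ has zero integral over every sampling interval, and (S3) gives $\lambda_1=\lambda_2=0$. So the linearization is controllable in one frame.

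The implicit function theorem and compactness in $(R_0,J,\phi)$ now give $\delta_0,\kappa_0>0$ with $\kappa_0\delta_0\le\bar m$ and the following property. Any state at distance $\delta\le\delta_0$ from a rest state can be steered to it in one frame with $\|m\|\le\kappa_0\delta$. By chaining rest attitudes, any state with $\|\omega\|\le\delta_0$ can be steered to $x=0$ in a bounded number of frames.

The energy $E=\frac12\omega^TJ\omega$ satisfies $\dot E=m^T(b\times\omega)$. If $\omega(0)\ne0$, then by (S2) the gradient of $E(P)$ with respect to the dipole moments is nonzero at $m=0$. So some one-frame input with $\|m\|\le\bar m$ lowers $E$.

For each $E_0$, the set of $(x,J,\phi)$ with $\|\omega\|\ge\delta_0$ and $E\le E_0$ is compact. On it, the decrease can be made uniform. Hence $\|\omega\|\le\delta_0$ is reached in a number of frames bounded in terms of $E_0$.

The least number of frames is thus bounded on bounded sets of states, which gives $D$. The smallest peak is attained by compactness. It is at most $\kappa_0\|x\|$ if $\|x\|\le\delta_0$, so we can take $\kappa=\bar m/\delta_0$. ∎

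The estimates $p_j$ need not be correct. For example, a coast cannot reveal the scale of $J$. We will show that incorrect estimates delay convergence only by a bounded amount. Near the target we use the linear model
$$\dot\theta=\omega,\qquad J\dot\omega=m\times B,\qquad b-B=-\theta\times B,\qquad x=(\theta^\times,\omega).\tag{11}$$

Define the *residual* $\eta$ of a coast as the largest of its $N$ values of $\|b-B\|$. For each $\rho'>0$ there is $\gamma(\rho')$ such that every coast of (1) with $J\in\mathcal J$ and initial state $\|x\|\le\rho'$ satisfies
$$\|x\|\le\gamma(\rho')\,\eta.\tag{12}$$
Otherwise, take a convergent sequence of $(x,J,\phi)$ with $\eta/\|x\|\to0$. If the limit state is nonzero, it contradicts case (a) of (S1). If it is zero, a subsequence of $x/\|x\|$ converges to a nonzero state of (11) with zero residual, which contradicts (S3). By (S3) again, we can enlarge $\gamma$ so that (12) holds for all coasts of (11).

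Fix $\rho>0$, and let $0\le\epsilon\le1$. An **$\epsilon$-run** is an infinite sequence of rounds, without restart, such that:

- the true pair $p=(x_0,J)$ lies in $\mathcal P_\rho$;
- the plant (1) is subject to measurement errors and a measurable disturbance torque, both of norm at most $\epsilon$;
- the estimates satisfy $p_j\in\mathcal P_\rho$ and $\Delta_j(p_j)\le\Delta_j(p)$;
- each steering sequence takes the trajectory simulated from $p_j$ to zero and satisfies (10), with $x$ the simulated state at the end of the coast.

A **linear run** is defined in the same way for (11), with $\epsilon=0$, without the bounds $\rho$ and $\bar m$, and with $D(0)$ in place of $D(\|x\|)$. The 0-runs and the linear runs are called **exact**. We write $\eta_j$ for the residual of coast $j$.

**Lemma 6.**

1. For each $j$ there is $C_j$ such that the following holds in every run. We have $t_{j+1}\le C_j$. On $[0,t_{j+1}]$, the true state, the dipole moment and the trajectories simulated from $p_1,\dots,p_j$ are bounded by $C_j(\|x_0\|+\epsilon)$. In an $\epsilon$-run, all trajectories simulated from $\mathcal P_\rho$ are bounded by $C_j$ on this interval.
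2. Consider a sequence of runs with $x_0\neq0$ and $\epsilon/\|x_0\|\to0$. Along a subsequence, all the ratios $\|x(t_j)\|/\|x_0\|$ and $\eta_j/\|x_0\|$ converge to those of an exact run with nonzero initial state.

*Proof.* *Part 1.* For (1), the norm $\|J\omega\|$ grows at rate at most $\bar m\sup\|B\|+1$. By induction on $j$ and (10), the times $t_{j+1}$ are bounded, and so are all trajectories up to those times.

On bounded sets the vector field is Lipschitz in $(x,m)$ and vanishes at $(0,0)$. Below, $C$ denotes constants that may depend on $j$. Gronwall's inequality gives $\Delta_j(p)\le C\epsilon$, and hence $\Delta_j(p_j)\le C\epsilon$.

The first coast simulated from $p_j$ therefore has residual at most $C(\|x_0\|+\epsilon)$. By (12), the initial state in $p_j$ obeys a bound of the same form. If the earlier dipole moments obey such a bound, then so does the simulated state at the end of coast $j$. By (10), so do the new dipole moments. Induction and Gronwall's inequality complete the proof. For linear runs the durations are bounded by definition, and the same induction applies.

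*Part 2.* Divide the states, the estimated initial states, the dipole moments and $b-B$ by $\|x_0\|$. By part 1 and a diagonal argument, we may assume that these quantities, the inertia matrices and the phases converge in every round. We may also assume that each $t_j\in P\mathbb Z$ is eventually constant, and that the runs are either all linear or all nonlinear.

The scaled perturbations and misfits tend to zero. Exact steering and (10) are closed conditions. So a limit of linear runs is a linear run.

If the runs are nonlinear and $\|x_0\|$ has a positive limit, undoing the scaling gives a 0-run. If $\|x_0\|\to0$, the scaled equations differ from (11) by $O(\|x_0\|+\epsilon/\|x_0\|)$ in each round. The scaled matrices $R-I$ tend to skew-symmetric matrices, and the limit is a linear run. ∎

**Lemma 7.** Every exact run reaches $x=0$ in finitely many rounds and stays there. Moreover, there are $C$ and $K_0$ such that, in every exact run, each round lasts at most $C$ and
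$$\|x(t)\|\le C\,2^{-j/K_0}\|x_0\|\qquad\text{during round }j.\tag{13}$$

*Proof.* Fix an exact run. Its estimates lie in a compact set $\mathcal Y$. For a 0-run this is $\mathcal P_\rho$, and for a linear run it is given by (12). With the applied dipole moments fixed, each $\Delta_j^2$ is a real-analytic function of the initial state and the positive definite inertia matrix.

By Frisch's theorem [20], the germs of real-analytic functions on a compact cube form a Noetherian ring. Covering $\mathcal Y$ by finitely many coordinate cubes, we see that the decreasing sets
$$Z_j=\{p\in\mathcal Y:\Delta_j(p)=0\}$$
are eventually equal.

So for some $j$ the estimate $p_j\in Z_j$ also lies in $Z_{j+1}$. Its simulated trajectory was steered to zero in round $j$, and it reproduces coast $j+1$. Hence $\eta_{j+1}=0$, and (12) gives $x(t_{j+1})=0$. By (12), all later estimates also have zero state at $t_{j+1}$. By (10), all later dipole moments vanish.

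For the uniform bound, we claim that there is $K_0$ such that every exact run has an index $j\le K_0$ with
$$\eta_j\le\frac{\|x_0\|}{2\gamma(C_j)}.\tag{14}$$
Otherwise, part 2 of Lemma 6 yields an exact run with $\eta_j\ge\|x_0\|/(2\gamma(C_j))>0$ for all $j$. This contradicts what was just proved.

Take $j$ as in (14). The true trajectory and those simulated from $p_j,p_{j+1},\dots$ all reproduce coast $j$. By Lemma 6 and (12), they all have norm at most $\|x_0\|/2$ at time $t_j$. In particular $j\ge2$, unless $x_0=0$.

Consequently, the part of the run from $t_j$ onward, with the estimates transported to $t_j$, is again an exact run. Its initial norm is at most half the original one. Iterating, and applying part 1 of Lemma 6 between successive halvings, gives (13) and the bound on durations. ∎

We can now state the two stabilization results.

**Theorem 3** *(Global stabilization).* Let Assumption 1 hold. Take an admissible pattern, any $\bar m>0$ and any compact $\mathcal J$, and apply the global law to (1) with exact measurements. For every $J\in\mathcal J$ and every initial attitude and rate, the spacecraft reaches $(R,\omega)=(I,0)$ in finite time and stays there. Moreover, for every $\rho>0$ there are $C,\lambda>0$, independent of $J$ and $\phi$, such that
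$$\|x(0)\|\le\rho\quad\Longrightarrow\quad\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|\quad\text{for all }t\ge0.$$

*Proof.* The true pair has zero misfit. So the estimates exist by compactness, and their initial states have norm at most $\|x(0)\|$. The closed-loop trajectory is therefore a 0-run for every $\rho\ge\|x(0)\|$. Apply Lemma 7. ∎

**Theorem 4** *(Robust stabilization).* Let Assumption 1 hold, and take a pattern, $\bar m$ and $\mathcal J$ as in Theorem 3. For every $\rho>0$ there is $K^*$, and for every $K\ge K^*$ there are $\epsilon^*,C,\lambda>0$, with the following property. Apply the finite-memory law with parameters $\rho$ and $K$. If $J\in\mathcal J$, $\|x(0)\|\le\rho$, and the measurement errors and disturbance torque are bounded by $\epsilon\le\epsilon^*$, then
$$\|x(t)\|\le C\big(e^{-\lambda t}\|x(0)\|+\epsilon\big)\quad\text{for all }t\ge0.$$
If $\mathcal J=\{J\}$, and $J$ is triaxial or $B_3\not\equiv0$, one can take $K^*=1$.

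*Proof.* By (13), choose $K^*$ so that every exact run satisfies $\|x(t_{K+1})\|\le\|x_0\|/4$ for all $K\ge K^*$. In the special case, (S1) and (S3) show that the first estimate of every exact run is correct. Then $x(t_2)=0$, and $K^*=1$ works.

Fix $K\ge K^*$. By part 2 of Lemma 6, there is $\delta>0$ such that every $\epsilon$-run with $\epsilon\le\delta\|x_0\|$ satisfies $\|x(t_{K+1})\|\le\|x_0\|/2$. For the remaining runs we use part 1. In all cases,
$$\|x(t_{K+1})\|\le\max\Big\{\tfrac12\|x_0\|,\ C_K(1+\delta^{-1})\epsilon\Big\}.\tag{15}$$

Choose $\epsilon^*\le1$ with $C_K(1+\delta^{-1})\epsilon^*\le\rho$. If the state at a restart has norm at most $\rho$, the next $K$ rounds are the beginning of an $\epsilon$-run. By (15), the state at the following restart again has norm at most $\rho$. Iterate (15), and use part 1 of Lemma 6 to bound the elapsed time and the state between restarts. ∎

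A uniformly small error in the field model acts as a small measurement error together with a small torque, so Theorem 4 covers it. By part 2 of Proposition 1, the restriction to a bounded set of initial states cannot be removed for any periodically repeated pattern.

## VI. Case Study

Consider the example of [7]: the axial dipole, inclination $87^\circ$ and $J=\mathrm{diag}(27,17,25)\ \mathrm{kg\,m^2}$. Assumption 1 holds and $J$ is triaxial.

With the uniform period of 20 s used there, a principal-axis spin of $18^\circ$/s is invisible to the magnetometer. Suppose instead that 280 intervals are drawn once, independently and uniformly between 19 s and 21 s. A frame then lasts about one orbit, and the pattern is admissible with probability one. With exact data and known $J$, one coast determines the state and one steering step acquires the target, from any initial attitude and rate.

For the axial dipole, Theorem 1 leaves only axisymmetric bodies on polar orbits undecided when the inertia is known. This case can be settled completely.

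**Proposition 2.** Consider the axial dipole and a non-equatorial circular orbit. A body has two distinct free motions with the same magnetometer record if and only if the orbit is polar and its principal moments are in the ratio $3:3:1$.

*Proof.* Up to a constant factor, $B=3(\mu^T\hat r)\hat r-\mu$, where $\mu$ is a unit vector along the Earth's axis. Thus $B_3\equiv0$ exactly for polar orbits. On a polar orbit we choose $e_2=\mu$ and shift time so that $u=nt$. Then
$$B^n=(2\sin u,\,-\cos u,\,0)^T.$$

*Necessity.* By Theorem 1, the orbit is polar and the body has a symmetry axis $e$. Applying part 3 of Lemma 2 to (9) gives $a_1=a_2=ne_3$.

Choose the sign of $e$ so that $2\alpha=\nu_1-\nu_2\ge0$, and put $g_j=R_j(0)e$. The quaternion of $S^n$ is $w\cos\alpha t+w'\sin\alpha t$, where $w,w'$ are orthonormal and $w'=g_1w=wg_2$.

Its vector part is not identically zero and is parallel to $B^n$. So $\alpha>0$, and the vector parts of $w$ and $w'$ are independent. The line spanned by the vector part has least period $\pi/\alpha$, while the line spanned by $B^n$ has least period $\pi/n$. Hence $\alpha=n$.

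Evaluating at $u=0,\pi/4,\pi/2$ shows that the vector part is $fB^n$ for a constant $f$. Therefore $w=w_0-fe_2$ and $w'=w_0'+2fe_1$, with scalars $w_0,w_0'$. Orthonormality gives
$$w_0w_0'=0,\qquad w_0^2=1-f^2,\qquad w_0'^2=1-4f^2.$$
So $w_0'=0$ and $f^2=1/4$. From $g_1=w'w^{-1}$ and $g_2=w^{-1}w'$ we obtain $e_3^Tg_1=1/2$ and $e_3^Tg_2=-1/2$. By (7),
$$2n=\nu_1-\nu_2=(J_t/J_a-1)\,n,$$
that is, $J_t=3J_a$.

*Sufficiency.* Take $J=\mathrm{diag}(3,3,1)$ and
$$R_\pm(t)=e^{ue_3^\times}\begin{bmatrix}0&\mp\frac12&\frac{\sqrt3}2\\1&0&0\\0&\frac{\sqrt3}2&\pm\frac12\end{bmatrix}e^{\pm ue_3^\times}.$$
Their rates are $\omega_\pm=nR_\pm^Te_3\pm ne_3$, and $R_\pm J\omega_\pm=3ne_3$ is constant. So both are free motions. They are distinct, and
$$R_+^TB=R_-^TB=(-1,\,0,\,\sqrt3\sin u)^T.\qquad∎$$

Theorems 3 and 4 apply to this exceptional body as well, because their general statements use only case (a) of (S1).

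## VII. Conclusion

On an inclined circular orbit and under Assumption 1, no free motion of any rigid body can imitate rest in the magnetometer record. For triaxial bodies, or for known inertia when the field leaves the orbital plane, the record determines the whole motion. As a consequence, magnetometer samples and bounded piecewise-constant dipole moments suffice for global three-axis stabilization with uncertain inertia. The sampling intervals need not be short, but they cannot all be equal.

The estimation and steering steps are nonconvex problems, and we have assumed that they are solved globally. The constants in Theorems 3 and 4 come from compactness arguments, so we make no quantitative claim about settling time or tolerable noise. Explicit bounds, and a treatment of eccentricity and gravity-gradient torque beyond small perturbations, remain open.
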